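# Matching signal thresholds for compositional screening with an oversized model

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** The compositional knockoff filter of Srinivasan, Xue and Zhan screens $p$ taxa by best-subset regression of size $k$ under a sum-to-zero constraint. Its false discovery guarantee requires the screen to retain all $s$ relevant taxa. We study how strong the signals must be for this to happen. We assume Gaussian errors and a fixed design with bounded mean squared log-ratios and sparse eigenvalues bounded below. We show that coefficients of order $\sigma\min\{\sqrt{k-s+1},\Lambda\}\sqrt{\log p/n}$ suffice, where $\Lambda$ is a sensitivity constant of the design. We also show that this order is necessary in the worst case, for every order of $\Lambda$, when $s$ is even, $k\ge 2s$, $k\to\infty$, $\log k=o(\log p)$ and $k^2\log p=o(n)$. The original theorem takes $\log p=O(n^m)$, $k=O(n^{\tau_2})$ and coefficients of order at least $n^{-\tau_1}$, and requires $2\tau_1+2\tau_2<1-m$. Under its assumptions we prove that $2\tau_1+\tau_2<1-m$ is sufficient, and that this condition is necessary whenever $m>0$ and $0<\tau_2<(1-m)/2$.

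**KEY WORDS:** Best subset selection; Compositional screening; Log-contrast model; Lower bound; Microbiome; Sure screening.

## 1. Introduction

Microbiome studies record the relative abundances of far more taxa than there are subjects. The log-contrast model (Aitchison and Bacon-Shone, 1984; Lin et al., 2014) relates such data to a response through coefficients that sum to zero. To select taxa in this model with false discovery rate (FDR) control, Srinivasan, Xue and Zhan (2021), hereafter SXZ, combine a compositional screening procedure (CSP) with the knockoff filter of Barber and Candès (2015, 2019). CSP keeps the best-fitting $k$ taxa. Since the true model size $s$ is unknown, $k$ is deliberately taken larger than $s$.

Both steps depend on sure screening (Fan and Lv, 2008), the event that no relevant taxon is discarded. Following the sparse maximum likelihood analysis of Xu and Chen (2014), Theorem 1 of SXZ establishes this property when $\tau_1+\tau_2<(1-m)/2$. In effect, the smallest nonzero coefficient $\beta_{\min}$ must exceed $k\sqrt{\log p/n}$.

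Better bounds are available without the sum constraint. Xiong (2014) studies oversized best subsets, and Yuan, Li and Zhang (2016) study hard thresholding with relaxed sparsity. The closest result is Theorem 2.3 of Guo, Zhu and Fan (2020). It allows sub-Gaussian errors and collinear null variables, but for normalized columns its margin condition always requires $\beta_{\min}\gtrsim\sigma\sqrt{(k-s+1)\log p/n}$. By contrast, the order $\sigma\sqrt{\log p/n}$ suffices when $s$ is known or is estimated with a suitable penalty (Wainwright, 2009; Zhang and Zhang, 2012; Gao and Aragam, 2025). The necessary condition of Guo et al. (2020, Theorem 2.2) concerns $k=s$. These results leave open whether the factor $\sqrt{k-s+1}$ is a real cost of oversizing, and which designs incur it.

We make two contributions. First, we prove a finite-sample bound for CSP in which this factor is replaced by its minimum with a sensitivity constant $\Lambda$ of the design. The bound allows an optimization error. For a class of logistic normal designs with $k^2\log p\le cn$, the constant $\Lambda$ is bounded, so the required signal strength does not depend on $k$.

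Second, we prove a matching lower bound in the regime stated in the Summary. We construct fixed designs satisfying the assumptions of SXZ on which the exact minimizer discards a relevant taxon with probability tending to one. The discarded coefficient can be as large as $\sigma\sqrt{(k-s)\log p/n}$. The errors are ordinary Gaussian errors, and $p$ may be exponential in a power of $n$. For $m>0$ and every $\tau_2>0$ that their theorem allows, this determines the exact condition for sure screening.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supporting Information.

## 2. Compositional Screening

### 2.1 Log-Contrast Model

Let $n$ be the size of the screening sample, and let $Z\in\mathbb R^{n\times p}$ be the log-composition matrix, with columns $Z_j$. The model is

$$Y=Z\beta^*+\varepsilon,\qquad \mathbf 1^T\beta^*=0,\qquad \varepsilon\sim N(0,\sigma^2I).\tag{1}$$

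Write $S^*=\operatorname{supp}(\beta^*)$, $s=|S^*|$ and $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$. Taxa outside $S^*$ are called null. We assume $2\le s\le k<p$, and $p\to\infty$ in asymptotic statements. The norm $\|\cdot\|$ is Euclidean and $e_j$ is a coordinate vector.

Adding a constant to a row of $Z$ does not change $Zb$ when $\mathbf 1^Tb=0$. Hence any real matrix represents a compositional design, namely $X_{ij}\propto\exp(Z_{ij})$.

### 2.2 Screening Procedure

Define

$$R(b)=\|Y-Zb\|^2,\qquad \mathcal B_k=\{b:\mathbf 1^Tb=0,\ \|b\|_0\le k\},\qquad R_k=\min_{b\in\mathcal B_k}R(b).$$

CSP returns the support of a minimizer of $R$ over $\mathcal B_k$. Mixed integer solvers certify an optimality gap (Bertsimas, King and Mazumder, 2016), so we call $b\in\mathcal B_k$ *admissible* if

$$R(b)\le R_k+\sigma^2\log p.$$

Our positive and negative results both apply to all admissible vectors, including exact minimizers.

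## 3. Theoretical Properties

### 3.1 Sufficient Signal Strength

The assumptions of SXZ are as follows.

- **(A1)** $\log p=O(n^m)$ with $0\le m<1$.
- **(A2)** $\beta_{\min}\ge w_1n^{-\tau_1}$ and $s<k\le w_2n^{\tau_2}$.
- **(A3)** $\lambda_{\min}(Z_U^TZ_U/n)\ge c_1$ whenever $U\supset S^*$ and $|U|\le2k$.
- **(A4)** $|Z_{ij}|\le c_2$.

They also impose a leverage bound, which follows from (A3) and (A4). Each row of a log-composition matrix has an entry at most $-\log p$, so we read (A3) and (A4) as holding after some shift of the rows.

Our own assumption involves only log-ratios. Let

$$\mathcal H=\{h:\mathbf 1^Th=0,\ |\operatorname{supp}(h)\setminus S^*|\le k+1\}.$$

**ASSUMPTION 1:** *There are $\kappa,\nu>0$ such that $\|Zh\|^2\ge\kappa n\|h\|^2$ for all $h\in\mathcal H$, and $\|Z_j-Z_l\|^2\le\nu n$ for all $j,l$.*

Conditions (A2)–(A4) imply Assumption 1 with $\kappa=c_1$ and $\nu=4c_2^2$. Next define

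$$\Delta(h)=\max_{j,l}\frac{|(Z_j-Z_l)^TZh|}{n},\qquad \Lambda=\sup_{h\in\mathcal H\setminus\{0\}}\frac{\max_{j\in S^*}|h_j|}{\Delta(h)}.$$

The constant $\Lambda$ is a sum-to-zero version of the sup-norm invertibility factors and sensitivities of Ye and Zhang (2010) and Gautier and Tsybakov (2011). For $h\in\mathcal H$ we have $\|h\|_0\le3k$ and

$$\kappa\|h\|^2\le\|Zh\|^2/n\le\|h\|_1\Delta(h).$$

It follows that

$$\|h\|\le\frac{\sqrt{3k}\,\Delta(h)}{\kappa},\qquad \|h\|_1\le\frac{3k\Delta(h)}{\kappa},\qquad \frac{\|Zh\|^2}{n}\le\frac{3k\Delta(h)^2}{\kappa}.\tag{2}$$

In particular, $\Lambda\le\sqrt{3k}/\kappa$.

The upper bound rests on two lemmas, neither of which involves $\beta_{\min}$.

**LEMMA 1:** *Under Assumption 1 there is an event $\Omega$ of probability at least $1-5p^{-2}$ on which $R_k-R_{k+1}\le36(\nu/\kappa)\sigma^2\log p$.*

Thus one more taxon improves the fit by only $O(\sigma^2\log p)$, however large $k$ is. This forces the residual to be nearly orthogonal to every log-ratio.

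**LEMMA 2:** *On $\Omega$, every admissible $b$ satisfies $\Delta(b-\beta^*)\le15\nu\sigma\sqrt{\log p/(\kappa n)}$.*

**THEOREM 1:** *Suppose that Assumption 1 holds and*

$$\beta_{\min}>\sigma\min\{9\sqrt{k-s+1},\ 15\nu\Lambda\}\sqrt{\frac{\log p}{\kappa n}}.\tag{3}$$

*Then, with probability at least $1-5p^{-2}$, the support of every admissible vector contains $S^*$.*

The first term in the minimum is the compositional counterpart of the bound of Guo et al. (2020). The second can be smaller by a factor of order $\sqrt k$, as the next result shows.

**PROPOSITION 1:** *Let the rows of $Z$, up to shifts, be independent $N(0,\Sigma)$ vectors. Suppose that the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and that $\|\Sigma^{-1}e_j\|_1\le K$ for $j\in S^*$. There is $c_K>0$ such that, if $k^2\log p\le c_Kn$, then with probability at least $1-p^{-2}$ Assumption 1 holds with $\kappa=1/(2K)$ and $\nu=3K$, and $\Lambda\le2(K+K^3)$.*

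This covers the logistic normal design simulated by SXZ, which has equal means and $\Sigma_{jl}=0.5^{|j-l|}$. For such designs, with errors independent of $Z$, conditions (A1) and (A2) give sure screening as soon as $2\tau_1<1-m$ and $2\tau_2<1-m$. SXZ need the sum $2\tau_1+2\tau_2$ to be below $1-m$.

### 3.2 Necessary Signal Strength

We now show that (3) has the right order. The construction has $k-s$ blocks of null taxa and one further null taxon, which we call the hub. The best fit to the noise uses the hub and one taxon per block, as far as the size constraint permits. The hub aligns the chosen coefficients, so their effects accumulate. This displaces the fitted coefficients of two relevant taxa by a common amount close to $\theta$ or $-\theta$. If their true values are $\theta$ and $-\theta$, one of them is fitted as nearly zero. Its place in the model is then better spent on the last unused block.

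The difficulty is that two taxa from one block, taken with opposite signs, could fit the noise without the hub. The next lemma provides a well-conditioned block in which using several taxa is strictly less efficient than using one.

**LEMMA 3:** *There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $q=Q^{100}$ for an integer $Q$, and let $\ell=\log q$. Suppose that $k\to\infty$, $\log k=o(\ell)$ and $k\ell=o(n')$. Then eventually there are unit vectors $u,\xi_1,\dots,\xi_q\in\mathbb R^{n'}$, with entries at most $C_0/\sqrt{n'}$ in absolute value and $u\perp\xi_i$ for all $i$, that satisfy (i)–(iii) below. Here $\Xi=(\xi_1,\dots,\xi_q)$, $G\sim N(0,I)$ and*

$$\chi_r=\max\{G^T\Xi x:\|x\|_0\le r,\ \|\Xi x\|\le1\}.$$

*(i) $\|\Xi x\|^2\ge\kappa_0\{\|x\|^2+(\mathbf 1^Tx)^2\}$ whenever $\|x\|_0\le2k$.*

*(ii) The number $a=E\max_i\xi_i^TG$ satisfies $a^2\ge1.15\,\ell$.*

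*(iii) $E\chi_r\le1.02\sqrt{r\ell}$ for $2\le r\le k$.*

**THEOREM 2:** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let the even integer $s\ge2$, the integer $k$, and the numbers $L_n$ and $\rho\in(0,1]$ depend on $n$, with*

$$k-s\to\infty,\qquad \log k=o(L_n),\qquad k^2L_n=o(n).\tag{4}$$

*Then for large $n$ there is a fixed-design model (1), with $|S^*|=s$ and $\log p\sim L_n$, such that:*

*(a) (A3) and (A4) hold with constants $c_1$ and $c_2$, and $\Lambda\le c_3(1+\rho\sqrt k)$;*

*(b) $\beta_{\min}\ge\rho\sigma\sqrt{(k-s)\log p/n}$;*

*(c) with probability tending to one, no admissible vector has support containing $S^*$.*

The two theorems together give the threshold.

**COROLLARY 1:** *Assume (4), with $s$ even and $k\ge2s$, and let $\lambda\ge2c_3$, possibly depending on $n$. Consider models with $\log p\sim L_n$ and $\Lambda\le\lambda$ that satisfy (A3) and (A4) with the constants of Theorem 2. There are absolute constants $C,c>0$ for which the following holds. If*

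$$\beta_{\min}\ge C\sigma\min\{\sqrt k,\lambda\}\sqrt{\log p/n},$$

*then sure screening has probability tending to one in every such model. If $C$ is replaced by $c$, it has probability tending to zero in some such model.*

The first assertion is Theorem 1. The second is Theorem 2 with $\rho=\min\{1,\lambda/(2c_3\sqrt k)\}$.

**COROLLARY 2:** *Let $\sigma$ be fixed. Under (A1)–(A4), CSP has the sure screening property if*

$$2\tau_1+\tau_2<1-m.\tag{5}$$

*Conversely, let $m>0$ and $0<\tau_2<(1-m)/2$. If (5) fails, there are models satisfying (A1)–(A4) in which the probability of sure screening tends to zero.*

The first assertion follows from (3). For the second, apply Theorem 2 with $s=2$, $k=\lfloor n^{\tau_2}\rfloor$, $L_n=n^m$ and $\rho=1$. Then

$$\beta_{\min}\ge(1-o(1))\,\sigma n^{(\tau_2+m-1)/2}\ge\sigma n^{-\tau_1}/2.$$

### 3.3 Consequences for FDR Control

Theorem 2 of SXZ states that their knockoff+ selection step has FDR at most its nominal level $\alpha$, conditionally on sure screening. Whenever that step can be carried out and our Theorem 1 applies to the screening sample, the unconditional FDR is therefore at most $\alpha+5p^{-2}$. In the models of our Theorem 2, the conditioning event has vanishing probability. A relevant taxon is then lost before the selection step begins.

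## 4. Discussion

The cost of oversizing is real, and the sensitivity constant $\Lambda$ determines its worst-case order. The cost belongs to the procedure. When $\rho^2(k-s)\to\infty$, Theorem 1 shows that CSP with size $s$ succeeds in the very models in which CSP with size $k$ fails.

Three limits should be kept in mind. The lower bound is a worst case over a class of designs, and does not say that every design with large $\Lambda$ fails. The bounds match in order only, and the absolute constant $c_1/c_2^2$ in Theorem 2 is very small. Finally, the construction needs $k^2\log p=o(n)$. This includes the screening sizes covered by the theorem of SXZ, but we do not know whether (5) remains necessary for all larger sizes.

## Supporting Information

By scaling, we take $\sigma=1$. We use three standard facts about 1-Lipschitz functions of a standard Gaussian vector (Boucheron, Lugosi and Massart, 2013).

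- Such a function has variance at most 1.
- It deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.
- The expected maximum of $M$ such functions exceeds their largest mean by at most $\sqrt{2\log M}$.

### S.1 Proofs for Section 3.1

Write $L=\log p$. Taking $h=e_j-e_l$ in Assumption 1 shows that $\nu\ge2\kappa$. Let

$$V_U=\{Zh:\mathbf 1^Th=0,\ \operatorname{supp}(h)\subset U\}.$$

For a set $T$ of null taxa, let $P_T$ project onto the orthogonal complement of $V_{S^*}$ in $V_{S^*\cup T}$. Its rank is at most $|T|$. Let $\beta^o$ minimize $R$ over zero-sum vectors supported on $S^*$.

Let $\Omega$ be the event on which the following three statements hold.

1. $\|P_T\varepsilon\|^2\le8|T|L$ for every $T$.
2. $|(Z_j-Z_l)^T\varepsilon|\le\sqrt{8\nu nL}$ for all $j,l$.
3. $|\beta_j^o-\beta_j^*|\le\sqrt{8L/(\kappa n)}$ for all $j\in S^*$.

By Chernoff's bound, a chi-squared variable with $t$ degrees of freedom exceeds $x$ with probability at most $2^te^{-3x/8}$. So the first statement fails with probability at most $\sum_{t\ge1}(2/p^2)^t/t!\le3p^{-2}$. The variables in the other two statements are centered Gaussians with variances at most $\nu n$ and $1/(\kappa n)$. Each of those statements therefore fails with probability at most $p^{-2}$. Hence $P(\Omega)\ge1-5p^{-2}$, and we work on $\Omega$.

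Suppose that $b\in\mathcal B_{k+1}$ and $R(b)\le R(\beta^o)+L$. Put $T=\operatorname{supp}(b)\setminus S^*$, $t=|T|$ and $v=Z(b-\beta^o)$. Then

$$L\ge R(b)-R(\beta^o)=\|v\|^2-2v^TP_T\varepsilon\ge\|v\|^2-2\|v\|\sqrt{8tL}.$$

Thus $\|v\|\le\sqrt{8tL}+\sqrt{8tL+L}\le6\sqrt{(t\vee1)L}$. By Assumption 1,

$$\|b-\beta^o\|^2\le\frac{36(t\vee1)L}{\kappa n}.\tag{S1}$$

*Proof of Lemma 1.* We use a deletion step, as in the analysis of forward-backward selection by Zhang (2011). Let $b$ minimize $R$ over $\mathcal B_{k+1}$. If $\|b\|_0\le k$, there is nothing to prove.

Otherwise $t\ge1$. By (S1), some null $l$ in the support has $b_l^2\le36L/(\kappa n)$. Choose another index $l'$ in the support, and set $b'=b-b_l(e_l-e_{l'})\in\mathcal B_k$. The residual of $b$ is orthogonal to $Z_l-Z_{l'}$, so

$$R_k\le R(b')=R_{k+1}+b_l^2\|Z_l-Z_{l'}\|^2\le R_{k+1}+36\nu L/\kappa.\qquad\square$$

*Proof of Lemma 2.* Let $b$ be admissible, with residual $\hat\varepsilon=Y-Zb$. Fix $l_0\in\operatorname{supp}(b)$, or any index if $b=0$. For every $j$ and every real $x$, the vector $b+x(e_j-e_{l_0})$ belongs to $\mathcal B_{k+1}$. Minimizing over $x$ and applying Lemma 1 gives

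$$\{(Z_j-Z_{l_0})^T\hat\varepsilon\}^2\le\nu n\{R(b)-R_{k+1}\}\le37\nu^2nL/\kappa.$$

Hence $|(Z_j-Z_l)^T\hat\varepsilon|\le13\nu\sqrt{nL/\kappa}$ for all $j,l$. Since $\nu\ge2\kappa$, we also have $|(Z_j-Z_l)^T\varepsilon|\le2\nu\sqrt{nL/\kappa}$. The identity $Z(b-\beta^*)=\varepsilon-\hat\varepsilon$ completes the proof. $\square$

*Proof of Theorem 1.* Suppose that an admissible $b$ omits exactly $r\ge1$ relevant taxa. Since $b-\beta^*\in\mathcal H$, Lemma 2 gives

$$\beta_{\min}\le\Lambda\,\Delta(b-\beta^*)\le15\nu\Lambda\sqrt{L/(\kappa n)}.$$

Also $t\le k-s+r\le(k-s+1)r$. By (S1), one of the omitted taxa has $|\beta_j^o|\le6\sqrt{(k-s+1)L/(\kappa n)}$. The third statement in the definition of $\Omega$ then gives

$$\beta_{\min}\le9\sqrt{(k-s+1)L/(\kappa n)}.$$

Together these two bounds contradict (3). $\square$

*Proof of Proposition 1.* Shift the rows so that they are $N(0,\Sigma)$. By Bernstein's inequality, with probability at least $1-p^{-2}$, every entry of $Z^TZ/n-\Sigma$ is at most $\eta=C_K\sqrt{\log p/n}$ in absolute value. Choose $c_K$ so that $k\eta\le1/(24K)$.

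For $h\in\mathcal H$ we then have $\|Zh\|^2/n\ge(1/K-3k\eta)\|h\|^2$. Also $\|Z_j-Z_l\|^2/n\le2K+4\eta$. This proves Assumption 1 with the stated constants. By (2),

$$\max_{j,l}|(e_j-e_l)^T\Sigma h|\le\Delta(h)+2\eta\|h\|_1\le2\Delta(h).$$

For $j\in S^*$, put $\Theta=\Sigma^{-1}$ and

$$\gamma=\Theta e_j-\frac{\mathbf 1^T\Theta e_j}{\mathbf 1^T\Theta\mathbf 1}\,\Theta\mathbf 1.$$

Then $\mathbf 1^T\gamma=0$ and $\gamma^T\Sigma h=h_j$. Since $\|\Theta\mathbf 1\|_1\le Kp$ and $\mathbf 1^T\Theta\mathbf 1\ge p/K$, we have $\|\gamma\|_1\le K+K^3$. Therefore $|h_j|\le2(K+K^3)\Delta(h)$. $\square$

### S.2 Proof of Lemma 3

Each $\xi_i$ has two parts. A low-dimensional code lets a single column fit the noise well, while further columns add little. A tree-structured part supplies the sparse eigenvalue bound without offering a good fit. The first part uses the random covering argument of rate-distortion theory (Cover and Thomas, 2006). The second resembles the hierarchical Gaussian model of Derrida (1985).

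Split the $n'$ coordinates into 103 segments of length $\lfloor n'/103\rfloor$, leaving any remainder unused. Let $u$ be the constant unit vector on the first segment.

**Step 1: the code.** Let $D=\lfloor2\ell\rfloor$ and $r_0=20000$. We find unit vectors $\zeta_1,\dots,\zeta_q\in\mathbb R^D$ and an absolute constant $C_1$ such that every entry is at most $C_1/\sqrt D$ in absolute value and, for $G\sim N(0,I_D)$,

$$E\max_i\zeta_i^TG\ge\sqrt{0.58D}-1,\qquad \|x\|_\infty\le C_1\Big\|\sum_ix_i\zeta_i\Big\|\ \text{ if }\|x\|_0\le r_0.\tag{S2}$$

Let $(g,v)$ be a standard bivariate normal pair with correlation $\sqrt{0.6}$, and let $\phi(v)=B\tanh(v/B)$. Fix $B$ so large that

$$E\{g\phi(v)\}>\sqrt{0.58\,E\phi(v)^2}.$$

Draw independent $V_1,\dots,V_q\sim N(0,I_D)$. Apply $\phi$ coordinatewise to get $U_i=\phi(V_i)$, and put $\zeta_i=U_i/\|U_i\|$.

Let $\mathbb Q$ be the law of $(G,V_1)$ when its $D$ coordinate pairs are independent copies of $(g,v)$. Let $\mathbb P$ be its law when $G$ and $V_1$ are independent. The mutual information of $(g,v)$ is $-\frac12\log0.4<0.47$. By the law of large numbers, the event

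$$\mathcal A=\{\zeta_1^TG\ge\sqrt{0.58D},\ \ d\mathbb Q/d\mathbb P\le e^{0.47D}\}$$

has $\mathbb Q$-probability tending to one. So, outside a set of values of $G$ with vanishing probability, $\mathbb Q(\mathcal A\mid G)\ge1/2$. For these values, $\mathbb P(\mathcal A\mid G)\ge e^{-0.47D}/2$.

Since $q\ge e^{D/2}$, it follows that $\max_i\zeta_i^TG\ge\sqrt{0.58D}$ with probability tending to one, for $G$ independent of the code. Thus, with probability tending to one over the code, this maximum has a median of at least $\sqrt{0.58D}$. Its variance is at most 1, which gives the first part of (S2).

The variable $\phi(v)$ has a bounded density, and $\|U_i\|\le B\sqrt D$. Fix a subspace of dimension $r_0-1$. A volume bound shows that $U_i$ lies within distance $\gamma_0\sqrt D$ of it with probability at most

$$C^D(2B\sqrt D)^{r_0}(C\gamma_0)^{D-r_0+1},$$

where $C$ is an absolute constant. There are at most $q^{r_0}\le e^{r_0(D+1)/2}$ choices of an index and $r_0-1$ other indices. Take $\gamma_0$ to be a sufficiently small absolute constant. Then, with probability tending to one, every $U_i$ is at distance at least $\gamma_0\sqrt D$ from the span of any $r_0-1$ others. This gives the entry bound and the second part of (S2), with $C_1=B/\gamma_0$.

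Fix such a code. Embed it isometrically in the second segment by repeating each coordinate the largest possible equal number of times and rescaling. Its entries become $O(1/\sqrt{n'})$. From now on $G\sim N(0,I_{n'})$.

**Step 2: the tree.** Index the leaves of the $Q$-ary tree of depth 100 by $i=1,\dots,q$. Give each of its 101 levels one of the remaining segments. Assign to each node $v$ a normalized random sign vector $\omega_v$ on the segment of its level.

Since $k\log q=o(n')$, the restricted isometry theorem for random sign matrices (Baraniuk et al., 2008) allows us to fix these vectors so that

$$\Big\|\sum_vy_v\omega_v\Big\|=(1+o(1))\|y\|\tag{S3}$$

uniformly over vectors $y$ with at most $2k$ nonzero entries on each level.

Put $w=10^{-3}$. Let $\psi_i=\sum_vw^{\operatorname{depth}(v)}\omega_v$, where the sum runs along the path from the root to leaf $i$, and let $\Psi=(\psi_1,\dots,\psi_q)$. Then

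$$\Psi x=\sum_vy_v\omega_v,\qquad y_v=w^{\operatorname{depth}(v)}\sum_{i\text{ below }v}x_i,$$

where a leaf counts as below itself. The root and the leaves alone give

$$\|y\|^2\ge(\mathbf 1^Tx)^2+w^{200}\|x\|^2.\tag{S4}$$

Define $\chi_r^\Psi$ as $\chi_r$, with $\Psi$ in place of $\Xi$. We claim that

$$E\chi_r^\Psi\le1.01\sqrt{r\ell}\qquad(2\le r\le k).\tag{S5}$$

Let $x$ be supported on a set $I$ of $r$ leaves. For $i\in I$, let $v(i)$ be the highest node on its path that lies above no other member of $I$. Let $T$ consist of the nodes $v(i)$ and all nodes above at least two members of $I$. This is a subtree containing the root. Each of levels $1,\dots,99$ has at most $r/2$ nodes of the second kind. So $T$ has at most $d=\lfloor101r/2\rfloor$ nodes besides the root.

Building a subtree one child at a time shows that there are at most $2(dQ)^d$ possibilities for $T$. By (S3), the Euclidean norm of $(\omega_v^TG)_{v\in T}$ is a $(1+o(1))$-Lipschitz function of $G$. Its mean is at most $\sqrt{d+1}$. Since $\log d=o(\ell)$ and $\log Q=\ell/100$, uniformly in $r$,

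$$E\max_T\|(\omega_v^TG)_{v\in T}\|\le\sqrt{d+1}+(1+o(1))\sqrt{2\log\{2(dQ)^d\}}\le(1+o(1))\sqrt{1.01\,r\ell}.$$

Any node outside $T$ with $y_v\ne0$ lies $j\ge1$ steps below some $v(i)$, and has $y_v=w^jy_{v(i)}$. Hence $\sum_{v\notin T}|y_v|\le2w\sqrt r\,\|y\|$, and

$$G^T\Psi x\le\|y\|\Big\{\max_T\|(\omega_v^TG)_{v\in T}\|+2w\sqrt r\max_v|\omega_v^TG|\Big\}.$$

The last maximum has mean at most $2\sqrt\ell$. Since $\sqrt{1.01}+4w<1.01$, the claim (S5) follows from (S3).

**Step 3: combining the parts.** Put $\delta=1/(300r_0C_1)$ and let $\xi_i$ be $\zeta_i+\delta\psi_i$ scaled to unit length. The scale factor is the same for all $i$, and $\|\zeta_i+\delta\psi_i\|^2\le1+2\delta^2$. The entry bound and orthogonality to $u$ hold by construction. Part (i) follows from (S3) and (S4).

The variables $\psi_i^TG$ are centered and independent of the variables $\zeta_i^TG$. Jensen's inequality and (S2) give

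$$a\ge\frac{\sqrt{0.58D}-1}{\sqrt{1+2\delta^2}},$$

which proves (ii).

The common scale factor does not affect $\chi_r$. So consider $x$ with $\|x\|_0\le r$ and $\|\sum_ix_i\zeta_i+\delta\Psi x\|\le1$. The two terms are orthogonal, so each has norm at most 1. The code term contributes to $\chi_r$ at most the norm of a $D$-dimensional projection of $G$, whose mean is at most $\sqrt{2\ell}$.

If $r>r_0$, then (S5) gives

$$E\chi_r\le\sqrt{2\ell}+1.01\sqrt{r\ell}\le1.02\sqrt{r\ell}.$$

If $2\le r\le r_0$, then (S2) gives $\|x\|_1\le r_0C_1$. Since $E\max_i|\psi_i^TG|\le3\sqrt\ell$,

$$E\chi_r\le\sqrt{2\ell}+3\delta r_0C_1\sqrt\ell\le1.02\sqrt{r\ell}.$$

This proves (iii). $\square$

### S.3 Proof of Theorem 2

**Step 1: the design.** Put $N=k-s$, $Q=\lceil e^{L_n/100}\rceil$, $q=Q^{100}$ and $p=s+1+Nq$. By (4), $\log p\sim\ell\sim L_n$. Let $k'$ be the power of 4 in $[k,4k)$, and let $n'=\lfloor n/k'\rfloor$. Then Lemma 3 applies. Its constant $a$ satisfies $1.15\ell\le a^2\le2\ell$.

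Let $H_1,\dots,H_{k'}$ be the normalized columns of the Kronecker power of $\mathbf 1\mathbf 1^T-2I_4$ that has order $k'$. They are orthonormal, with entries $\pm1/\sqrt{k'}$. The sum over an aligned group of $4^i$ consecutive columns has entries $\pm2^i/\sqrt{k'}$. Expanding $N$ in base 4 shows that $N^{-1/2}\sum_{g\le N}H_g$ has entries at most $6/\sqrt{k'}$ in absolute value.

Choose signs $\varsigma_1,\dots,\varsigma_N$ with

$$\Big|\sum_g\varsigma_g-(1+2\rho)\sqrt N\Big|\le1.\tag{S6}$$

Define the relevant columns, the hub and the blocks by

$$\begin{aligned}
A_j&=H_{N+j}\otimes u, &&1\le j\le s,\\
A_0&=N^{-1/2}\sum_{g\le N}H_g\otimes u-\rho(A_1+A_2),\\
A_{g,i}&=\varsigma_gH_g\otimes(\xi_i+u), &&1\le g\le N,\ 1\le i\le q.
\end{aligned}$$

Pad these columns with zeros to length $n$, and put $Z=\sqrt nA$. The entries of $Z$ are bounded by an absolute constant, so (A4) holds.

Set $\theta=\rho a\sqrt N$ and $\beta_j^*=(-1)^{j+1}\theta/\sqrt n$ for $1\le j\le s$, with all other coefficients zero. The coefficients sum to zero because $s$ is even. Part (b) follows from $a^2\ge1.15\ell$.

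**Step 2: the remaining design bounds.** For $h\in\mathbb R^p$, write

$$x_g=\varsigma_g(h_{g,i})_{i\le q},\qquad t=-h_0/\sqrt N,\qquad \tilde h_j=h_j-\rho h_0\,1\{j\le2\}\quad(1\le j\le s).$$

Then

$$\|Ah\|^2=\sum_{g\le N}\{\|\Xi x_g\|^2+(\mathbf 1^Tx_g-t)^2\}+\sum_{j=1}^s\tilde h_j^2.$$

Suppose that $\|h\|_0\le2k$. By Lemma 3(i), both $\sum_g\|x_g\|^2$ and $\sum_g(\mathbf 1^Tx_g)^2$ are at most $\|Ah\|^2/\kappa_0$. Moreover,

$$h_0^2=Nt^2\le2\sum_g\{(\mathbf 1^Tx_g)^2+(\mathbf 1^Tx_g-t)^2\},$$

and $h_j^2\le2\tilde h_j^2+2h_0^2\,1\{j\le2\}$. Hence $\|Ah\|^2\ge c_1\|h\|^2$ for an absolute constant $c_1$. This proves (A3).

Now let $h\in\mathcal H$. The relevant columns, together with one column from each block, are $k$ orthogonal vectors of squared norm at most 2. By Bessel's inequality and (2), one of them satisfies

$$(A_l^TAh)^2\le2\|Ah\|^2/k\le6\Delta(h)^2/c_1.$$

For $j\in S^*$ we have $\tilde h_j=A_j^TAh$, and so $|\tilde h_j|\le(1+\sqrt{6/c_1})\Delta(h)$. By (2) again, $|h_0|\le\sqrt{3k}\,\Delta(h)/c_1$. Thus $\Lambda\le c_3(1+\rho\sqrt k)$, which completes (a).

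**Step 3: the objective.** Discard the padding rows, which only add a constant to $R$. For $g\le k$, let $\varepsilon_g=(H_g^T\otimes I)\varepsilon$ and $\eta_g=u^T\varepsilon_g$. The $\varepsilon_g$ are independent standard Gaussian vectors, and $\eta_g$ is independent of $\Xi^T\varepsilon_g$.

For $b=\beta^*+h/\sqrt n$, define $F(h)=\|\varepsilon\|^2-\sum_{g\le k}\eta_g^2-R(b)$. Expanding the square gives

$$F(h)=\sum_{g\le N}f_g(x_g,t)-\sum_{j=1}^s(\tilde h_j-\eta_{N+j})^2,$$

where

$$f_g(x,t)=2\varepsilon_g^T\Xi x-\|\Xi x\|^2-(\mathbf 1^Tx-t-\eta_g)^2.$$

Take $x=ye_i$ and write $z=\xi_i^T\varepsilon_g$. Then $f_g$ is maximized at $y=(z+t+\eta_g)/2$, with value $z^2-(z-\eta_g-t)^2/2$. This value is convex in $z$. Let $z_g^+=\max_i\xi_i^T\varepsilon_g$ and $z_g^-=\min_i\xi_i^T\varepsilon_g$. It follows that

$$\max_{\|x\|_0\le1}f_g(x,t)=\max\{V_g^+(t),V_g^-(t)\},\qquad V_g^\pm(t)=(z_g^\pm)^2-\tfrac12(z_g^\pm-\eta_g-t)^2.$$

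Put

$$F^\pm=\max_t\sum_{g\le N}V_g^\pm(t),\qquad F^*=\max\{F^+,F^-\},\qquad \pi=0.92a^2\ge1.058\,\ell.$$

Let $\chi_{g,r}$ be $\chi_r$ evaluated at $\varepsilon_g$. With probability tending to one, all of $z_g^\pm$, $\eta_g$ and $\chi_{g,r}$, for $g\le N$ and $r\le k$, lie within $3\sqrt{\log k}=o(a)$ of their means. On this event, uniformly in $g$,

$$z_g^\pm=\pm a+o(a),\qquad \eta_g=o(a),\qquad \chi_{g,r}^2\le r\pi\quad(2\le r\le k).\tag{S7}$$

The last bound uses Lemma 3(iii). In particular, $F^\pm\ge(1-o(1))Na^2$.

**Step 4: vectors that retain every relevant taxon.** Work on the event (S7). Let $b\in\mathcal B_k$ have support containing $S^*$, and put $r_g=\|x_g\|_0$. If $r_g=0$, then $f_g\le0$. If $r_g\ge2$, then $f_g\le\chi_{g,r_g}^2\le r_g\pi$. Combining these cases with the case $r_g=1$ gives

$$F(h)\le\pi\Big(\sum_gr_g-N\Big)+W(t),\qquad W(t)=\sum_{g\le N}\max\{\pi,V_g^+(t),V_g^-(t)\}.\tag{S8}$$

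There are three cases for $t$.

- If $|t-a|\le a/5$, then $V_g^+(t)\ge(0.98-o(1))a^2>\pi$ and $V_g^-(t)<0$ for every $g$. Hence $W(t)\le F^+$.
- If $|t+a|\le a/5$, the same argument gives $W(t)\le F^-$.
- Otherwise, every term of $W(t)$ is at most $(0.98+o(1))a^2$. Since $N\to\infty$, we get $W(t)\le0.99Na^2\le F^*-\pi$ for large $n$.

The vector $b$ uses at most $N$ null taxa. If it uses the hub, then $\sum_gr_g\le N-1$ and $W(t)\le F^*$. If it does not, then $\sum_gr_g\le N$ and $t=0$, which falls in the third case. Either way, (S8) gives

$$F(h)\le F^*-\pi.\tag{S9}$$

**Step 5: a better vector that omits a relevant taxon.** For each sign, define $h^\pm$ as follows.

- Set $h_0=\mp a\sqrt N$, so that $t=\pm a$.
- Set $h_1=h_2=\mp\theta$, and $h_j=\eta_{N+j}$ for $3\le j\le s$.
- In block $g$, let $x_g$ have the single entry $y_g^\pm=(z_g^\pm\pm a+\eta_g)/2$, placed at an index attaining $z_g^\pm$.

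Then $\tilde h_1=\tilde h_2=0$. Since $\sum_gV_g^\pm$ is quadratic in $t$,

$$F(h^\pm)=F^\pm-\frac N2\Big\{\frac1N\sum_{g\le N}(z_g^\pm-\eta_g)\mp a\Big\}^2-\eta_{N+1}^2-\eta_{N+2}^2.$$

The variables $z_g^\pm-\eta_g$ are independent across $g$, with mean $\pm a$ and variance at most 2. Therefore $F(h^\pm)=F^\pm-O_P(1)$.

It remains to enforce the sum constraint. We have

$$\mathbf 1^Th^\pm=\mp(1+2\rho)a\sqrt N+\sum_{j=3}^s\eta_{N+j}+\sum_{g\le N}\varsigma_gy_g^\pm.$$

By (S6), this sum has mean at most $a$ in absolute value. Its variance is at most $k$.

Subtract $\mathbf 1^Th^\pm/(k-2)$ from each of the $N$ selected block coordinates and from coordinates $3,\dots,s$. Call the result $\bar h^\pm$. These $k-2$ columns are mutually orthogonal with squared norms at most 2, and $F$ was maximized in each of these coordinates. The correction therefore lowers $F$ by at most

$$\frac{2(\mathbf 1^Th^\pm)^2}{k-2}=O_P(1+a^2/k)=o_P(\ell).$$

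The vectors $b^\pm=\beta^*+\bar h^\pm/\sqrt n$ sum to zero, and $b_1^+=0$ and $b_2^-=0$. Each uses at most $s-1$ relevant taxa, the hub and $N$ block taxa. Thus $b^\pm\in\mathcal B_k$, and

$$\max\{F(\bar h^+),F(\bar h^-)\}\ge F^*-o_P(\ell).$$

Compare this with (S9). With probability tending to one, every $b\in\mathcal B_k$ whose support contains $S^*$ satisfies

$$R(b)-R_k\ge\pi-o_P(\ell)\ge1.05\,\ell>\log p.$$

No such vector is admissible, which proves (c). $\square$
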